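# Multicategory Support Vector Machines With Designed Random Kernels Nearly Attain the Rate of Linear ψ-Learning

Claude

*Autonomous unpublished manuscript*

The case for ψ-learning is that a convex loss biases the decision boundary, especially when no class dominates. We show that the choice of kernel can remove this disadvantage. Consider the support vector machine (SVM) for $k\ge3$ classes, without intercepts, with a matrix-valued kernel, and solved exactly. Take any learning procedure that is computed by a circuit of size $s$ and returns a linear classifier in fixed features. We construct a random kernel, independent of the data, such that the SVM trained on $n$ observations with sufficiently diffuse inputs makes the same prediction as the procedure with probability $1-O(ks\log^2n/n)$. A refinement attains regret $(\log n)^{O(1)}/n$, which is optimal up to logarithms. This holds when $k$ and the dimension $d$ are fixed, the Bayes rule is linear, the input density is bounded above and below, and the most probable class leads by a fixed gap. No dominating class is needed. On the same problems, with gap at most $1/8$, every rule that is linear in the labels has worst-case regret at least of order $n^{-1/d}$. The kernels need polynomially many bits of precision and are not proposed for practical use.

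KEY WORDS: Convex surrogate; Dominating class; Hinge loss; Rate of convergence; Universality.

## 1. INTRODUCTION

Shen, Tseng, Zhang, and Wong (2003) proposed giving up the convexity of the SVM in exchange for accuracy. Liu and Shen (2006) carried the proposal to $k$ classes. They wrote the ψ-loss as the multicategory hinge loss plus a concave term, whose purpose is to correct the bias caused by convexity. In an example with linear boundaries they obtained regret $O(n^{-1}\log n)$ for fixed $k$. Their work leaves open whether such accuracy requires a nonconvex loss.

Much evidence suggests that it does. When no class has conditional probability above $1/2$, the hinge loss of Crammer and Singer (2001) is minimized in the population by the zero function (Zhang 2004). Convex losses minimized over linear functions can fail under random label noise (Long and Servedio 2010) and under bounded noise (Awasthi, Balcan, Haghtalab, and Urner 2015; Diakonikolas, Gouleakis, and Tzamos 2019). Daniely, Linial, and Shalev-Shwartz (2014) proved lower bounds for kernel learners with general convex losses, where the kernel is fixed before the distribution is chosen.

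We show that the hinge loss is nevertheless enough, provided the kernel may be designed and randomized. We study the exact minimizer of the empirical objective, without intercepts. For $k\ge3$ and diffuse inputs, a matrix-valued kernel makes it emulate any procedure with linear output, using a sample nearly proportional to the procedure's circuit size (Theorem 1). The binary SVM with a scalar kernel does the same at polynomial cost, up to its symmetry in the two labels (Theorem 2).

For linear boundaries under bounded noise and regular inputs, with $k\ge 3$ and $d$ fixed, the SVM then attains the rate of ψ-learning up to logarithms (Theorem 3). In contrast, no kernel gives the least squares SVM a worst-case rate better than $n^{-1/d}$ when the gap may be as small as $1/8$ (Theorem 4). Theorem 3 uses a feature of the multicategory margin of Liu and Shen. That margin is a minimum over $k-1$ comparisons, so the loss has a corner where two losing classes tie. Computation can take place at this corner without altering the prediction.

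The closest earlier results are those of Abbe and Sandon (2020) and Abbe, Kamath, Malach, Sandon, and Srebro (2021), who showed that stochastic gradient descent on designed neural networks can emulate general learning algorithms. We borrow their notion of emulation. Their models are nonconvex and use the trajectory of the optimizer. Ours is a linear model with a strongly convex objective, and only its minimizer matters.

Encoding a circuit in a convex program goes back to Dobkin, Lipton, and Reiss (1979). Suppressing feedback by geometrically decreasing weights is familiar from symmetric threshold networks (Parberry 1994). Here, however, the terms of the program are supplied by random observations with unknown labels, and the points that compute must also be classified correctly. Mansour, Nock, and Williamson (2023) observed that the failure of convex losses under noise depends on the model class. Lapin, Hein, and Schiele (2016) showed that smoothing the multicategory hinge loss restores calibration. Theorem 4 is a classification counterpart of lower bounds for linear estimators (Korostelev and Tsybakov 1993; Hayakawa and Suzuki 2020).

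Section 2 constructs the kernel. Section 3 states the results and gives examples, and Section 4 discusses their limits. The Appendix contains the proofs.

## 2. METHODOLOGY

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent draws from a distribution $P$ on $[0,1]^d\times\{1,\dots,k\}$, and let $(X,Y)$ be a new draw. A score $\mathbf f=(f_1,\dots,f_k)$ predicts $\operatorname{argmax}_jf_j(x)$, with ties going to the smallest index. Its generalization error is $\operatorname{Err}(\mathbf f)$, and its regret $e(\mathbf f)$ is $\operatorname{Err}(\mathbf f)$ minus the Bayes error. Write $\mathbf e_j$ for the $j$th unit vector and put
$$L(\mathbf u,y)=\max_{j\ne y}u_j-u_y .$$
The hinge loss $\psi_1$ of Liu and Shen is $2(1+L)_+$. Given a feature map $\Phi(x)\in\mathbb R^{k\times p}$ whose columns sum to zero, the SVM is $\hat{\mathbf f}(x)=\Phi(x)\hat\theta$, where $\hat\theta$ minimizes
$$\tfrac12\|\theta\|^2+2C\sum_{i=1}^n\bigl(1+L(\Phi(x_i)\theta,y_i)\bigr)_+ .\tag{1}$$
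This is the usual formulation with class-dependent features (Tsochantaridis, Joachims, Hofmann, and Altun 2005). Its kernel is $\Phi(x)\Phi(x')^T$.

Let $[x]$ be $x$ with each coordinate truncated to $B$ binary digits. A *procedure* $\mathcal A$ consists of fixed features $\phi_l(x)\in\mathbb Z^k$, depending only on $[x]$, and a Boolean circuit. The circuit has two-input AND and OR gates and NOT gates. It maps $m\ge1$ examples $([x_i],y_i)$ to bits $o_l$, and the procedure returns the score
$$H(x)=\sum_lo_l\,\phi_l(x).$$
We require $H(x)$ to have a unique largest coordinate. The *size* $s$ bounds the numbers of input bits, gates, and output bits, as well as the bit length of the features.

Any algorithm that returns a linear classifier with rational coefficients has this form. One clears denominators, writes the coefficients in binary, and breaks ties by replacing $H_j$ with $kH_j-j$. The coins of a randomized algorithm can be drawn together with the kernel.

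### 2.1 Motivation

For small scores, the loss in (1) is $2(1+L)$. When $k\ge3$, the function $L$ has three useful properties.

First, it records data. If one observation has score $z\mathbf e_a$ and no other observation involves $z$, then $z^2/2+L(z\mathbf e_a,y)$ is minimized at $z=I(y=a)$.

Second, it computes. For a uniform class $a$ and a uniform sign $\chi$, the mean of $L(\chi v\mathbf e_a,y)$ is $(k-1)|v|/(2k)$, whatever the label. Three groups of observations with $v=z-u_1$, $z-u_2$, and $z-u_3$ therefore force $z$ to be the median of $u_1,u_2,u_3$. The minimum is sharp, so moderate sampling error does not move it at all.

Third, it can compute without affecting the prediction. Add a large multiple of $\mathbf e_j$ to the score. The prediction is then $j$, while observations with $y=j$ retain the corner at $v=0$ for each $a\neq j$.

### 2.2 Construction of the Kernel

Fix procedures $\mathcal A_0,\dots,\mathcal A_R$, with sizes $s_r$ and sample sizes $m_r$, and a number $\gamma_0\in(0,1/2]$. Round $r$ runs $\mathcal A_r$. For $r\ge1$, the inputs assigned to round $r$ are classified by the output of the previous round. For a large absolute constant $c_1$, put
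$$J=\lceil c_1\log n\rceil,\qquad N=\lceil c_1\gamma_0^{-2}\log n\rceil .$$

*Recording variables.* Write $([x],a)$ as $q$ bits and follow each bit by its complement. This gives a code $\beta(x,a)\in\{0,1\}^{2q}$ with exactly $q$ ones. Round $r$ has $m_r$ groups, each group has $J$ buckets, and each bucket has $n^3$ slots. Slot $v$ carries a variable $z_v\in\mathbb R^{2q}$. Let $Z_b$ be the sum of the $z_v$ in bucket $b$, and define the linear form
$$U=\sum_{b\text{ in round }0}(Z_{b,1}+Z_{b,2}).$$
The truth values false and true will be represented by $0$ and $U$.

*Computing variables.* Extend the circuit of $\mathcal A_r$ so that it receives $2q$ bits from each bucket. It calls a bucket clean if each of the $q$ pairs contains exactly one 1, decodes the first clean bucket in each group, and runs $\mathcal A_r$ on these $m_r$ examples. The extended circuit has size $O(s_rJ)$.

Each input bit, AND gate, and OR gate of the extended circuit is called a node. Node $t$ has a scalar variable $z_t$ and three linear forms $(u_{t1},u_{t2},u_{t3})$:

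| Node | Forms |
|---|---|
| input bit $i$ of bucket $b$ | $(8nZ_{b,i}-U,\ 0,\ U)$ |
| AND of wires $w,w'$ | $(w,\ w',\ 0)$ |
| OR of wires $w,w'$ | $(w,\ w',\ U)$ |

The wire leaving node $t$ is $z_t$, and the negation of a wire $w$ is $U-w$. Let $G_{r+1}(x)=\sum_lw_l\phi_l(x)$, where $w_l$ and $\phi_l$ are the output wires and features of round $r$. Put $G_0=0$.

*Tags.* Number the following *stages* $t=1,\dots,T$. Each round in turn contributes one recording stage, followed by one stage for each of its nodes, in topological order. The last stage $T$ is regarded as round $R+1$.

A random tag chooses the recording stage of round $r$ with probability $km_rJ/n$, each node with probability $N/n$, and stage $T$ otherwise. Thus round $r\le R$ has probability
$$\mu_r\le c_2\,k\gamma_0^{-2}s_r\log^2n/n\tag{2}$$
for an absolute constant $c_2$, and we require $\sum_r\mu_r\le1$. The tag also contains independent uniform choices of $a\in\{1,\dots,k\}$, $\chi\in\{\pm1\}$, and $l\in\{1,2,3\}$. In a recording stage it contains a uniform slot $v$ of that round as well.

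We assign tags to inputs by evaluating at $[x]$ a random polynomial of degree at most $n$ over a large finite field of characteristic two. Any $n+1$ distinct strings then receive independent tags, each with a law within $n^{-3}$ in total variation of the one just described. Apart from the coins of the procedures, this is the only randomness in the kernel.

*Scores.* An input tagged with stage $t$ in round $r$ has score
$$F_z(x)=\begin{cases}\delta^tG_r(x)+\langle z_v,\beta(x,a)\rangle\mathbf e_a&\text{in a recording stage},\\ \delta^t\{\Lambda G_r(x)+\chi(z_t-u_{tl})\mathbf e_a\}&\text{at a node},\\ \delta^TG_{R+1}(x)&\text{in the last stage}.\end{cases}\tag{3}$$
Here $\Lambda=40n^2$ and $\delta=(20n^3M)^{-2}$. The integer $M$ bounds $2q$, all entries of the scores that the procedures can return, and all coefficients of the linear expressions multiplied by powers of $\delta$ in (3).

Let $\theta$ consist of the vectors $z_v$ and the numbers $\delta^Tz_t$. After subtracting the mean of its coordinates, write (3) as $\Phi_0(x)\theta$. Choose an integer $F$ such that $\|\Phi_0(x)\theta\|_\infty\le F\|\theta\|$ for all $x$ and $\theta$. The feature map is
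$$\Phi=\zeta\Phi_0,\qquad \zeta=(4nF)^{-1}.\tag{4}$$

### 2.3 Computational Aspects

The map $\Phi$ has polynomially many columns, and its entries are rational numbers with polynomially many bits. It can be evaluated in polynomial time whenever the features $\phi_l$ can. Problem (1) is then a convex quadratic program of polynomial size, which can be solved exactly in polynomial time (Kozlov, Tarasov, and Khachiyan 1980).

## 3. STATISTICAL LEARNING THEORY

Probabilities and expectations below include the draw of the kernel. Its law does not depend on $P$, and it is drawn independently of the data.

### 3.1 Emulation

**Assumption A** (Diffuse inputs). Two independent inputs satisfy $P([X]=[X'])\le n^{-3}$.

This holds if $X$ has a density bounded by $\kappa$ and $B\ge\log_2(\kappa n^3)$. It can be arranged for any $P$ by appending to each input an independent uniform coordinate, read to $\lceil3\log_2n\rceil$ digits. Nothing is assumed about the labels.

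**Theorem 1.** There is an absolute constant $c$ with the following property. Let $k\ge3$ and $n\ge3$, and let $\mathcal A$ be a procedure of size $s$ that uses $m$ examples, with $\mu=cks\log^2n/n<1$. Then there is a random kernel such that, for every $P$ satisfying Assumption A and every $C\in(0,1]$, the solution of (1) can be coupled with the output $H$ of $\mathcal A$ on $m$ independent examples so that
$$P\bigl(\operatorname{argmax}\hat{\mathbf f}(X)\ne\operatorname{argmax}H(X)\bigr)\le\mu .$$
In particular, $|E\operatorname{Err}(\hat{\mathbf f})-E\operatorname{Err}(H)|\le\mu$.

The binary SVM has labels $\pm1$ and a scalar score $f(x)=\Phi(x)\theta$, and minimizes $\frac12\|\theta\|^2+\sum_i(1-y_if(x_i))_+$. Negating all labels negates its solution, so emulation is possible only up to this symmetry. A binary procedure returns a nonzero integer score $H(x)$.

**Theorem 2.** There is an absolute constant $c$ with the following property. For every binary procedure $\mathcal A$ of size $s\ge2$, every $\epsilon\in(0,1)$, and every $n\ge(s/\epsilon)^c$, there is a random scalar kernel such that, under Assumption A and a suitable coupling,
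$$P\bigl(\operatorname{sign}\hat f(X)\ne\sigma\operatorname{sign}H^\sigma(X)\bigr)\le\epsilon .$$
Here $\sigma$ is a uniform sign, and $H^\sigma$ is the output of $\mathcal A$ on $m$ independent examples, independent of $\sigma$, whose labels have been multiplied by $\sigma$.

By Section 2.3, an SVM with an efficiently computable feature map is itself an efficient procedure with linear output. Up to polynomial factors and the binary symmetry, the two kinds of method therefore have the same power on diffuse inputs.

### 3.2 Rates of Convergence

Theorem 1 gives up the fraction $\mu$ of inputs that is used for computing. Because $s\ge m$, it cannot turn a rate $1/m$ into a rate better than $n^{-1/2}$. Using several rounds removes this loss.

**Assumption B** (Linear boundaries and bounded noise). The density of $X$ lies between $1/\kappa$ and $\kappa$ on $[0,1]^d$. There is a rule $\bar c(x)=\operatorname{argmax}_j(\mathbf w_j^Tx+b_j)$ such that, almost surely,
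$$P(Y=\bar c(X)\mid X)-\max_{j\ne\bar c(X)}P(Y=j\mid X)\ge h .$$

The gap condition is the case $\alpha=\infty$ of the boundary assumption of Liu and Shen (2006). The conditional probabilities need not be smooth, and decision regions may be small or empty.

**Theorem 3.** Fix $k\ge3$, $d\ge1$, $h\in(0,1]$, and $\kappa\ge1$. There is a constant $c=c(k,d,h,\kappa)$ such that, for every $n\ge3$, some random kernel gives
$$Ee(\hat{\mathbf f})\le c\,\frac{(\log n)^c}{n}$$
for the solution of (1), for every $C\in(0,1]$ and every $P$ satisfying Assumption B.

No method has worst-case regret $o(1/n)$ here, because two parallel boundaries at distance $1/(2n)$ cannot be reliably distinguished.

Call a rule *linear in the labels* if
$$\hat f_j(x)=b_j(x)+\sum_{i=1}^n\sum_{l=1}^kw_{ijl}(x)I(y_i=l),$$
where the coefficients may depend arbitrarily on $x$, the training inputs, and independent randomization. This covers nearest-neighbor rules, kernel smoothers, and least squares SVMs with arbitrary kernels, whenever their tuning does not use the labels.

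**Theorem 4.** Let $k\ge2$, $\kappa\ge1$, and $0<h\le1/8$. For every rule that is linear in the labels, some $P$ satisfying Assumption B, with uniform inputs, has
$$Ee(\hat{\mathbf f})\ge c_d\,n^{-1/d},$$
where $c_d>0$ depends only on $d$.

Thus the best rates over all kernels are very different for two convex losses, the hinge loss and the squared error.

### 3.3 Illustrative Examples

*Example 1* (No dominating class). Let $k\ge3$, let $X$ be uniform, and let $P(Y=j\mid x)=7/(8k)+I(j=\bar c(x))/8$ for a linear rule $\bar c$. Every conditional probability is at most $5/12$, so the zero function minimizes the population hinge risk. Nevertheless, the SVM of Theorem 3 has regret $(\log n)^{O(1)}/n$.

*Example 2* (Halfspaces with bounded noise). Let the inputs have bounded bit length and an arbitrary distribution. Let the label of a halfspace be flipped with an input-dependent probability of at most $\eta<1/2$. Chen, Koehler, Moitra, and Yau (2020) find a halfspace with error at most $\eta+\epsilon$ in polynomial time. The model is closed under negating the labels. Hence, after a uniform coordinate is appended, Theorem 2 gives expected error at most $\eta+O(\epsilon)$ from a single binary SVM of polynomial size.

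*Example 3* (A barrier to lower bounds). If $\mathrm{NP}\subseteq\mathrm{P/poly}$, then circuits of polynomial size minimize the number of training errors over linear rules. For $k\ge3$, Theorem 1 would then give an SVM that comes within $\epsilon$ of the best linear rule on diffuse $B$-bit inputs, using a sample of size polynomial in $k$, $d$, $B$, and $1/\epsilon$. A proof that every random kernel needs superpolynomially many observations for this task would therefore show that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

## 4. DISCUSSION

Neither convexity nor Fisher inconsistency of the hinge loss prevents the SVM (1) from nearly attaining the rate of linear ψ-learning under Assumption B. A proof that ψ-learning is polynomially faster on these problems must restrict the kernel, the form of the machine, or the precision of the solver.

Such restrictions may well be appropriate in practice. Our kernels are artificial, and their entries range over exponentially many scales. The multicategory scores are uniformly small, so their hinge risk is close to that of the zero function. This is why comparisons between surrogate risk and classification risk do not detect their accuracy. We make no claim about Gaussian kernels, unpenalized intercepts, or a single scalar kernel shared by three or more classes. We also do not know whether Theorem 3 holds for $k=2$.

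## APPENDIX: PROOFS

### Proof of Theorem 1

We analyze the general construction. For a score $H$ and an independent uniform class $a$, put
$$\gamma(H)=P\Bigl(a\ne Y,\ H_a(X)=\max_{j\notin\{a,Y\}}H_j(X)\Bigr).$$
Let $H_0=0$, so that $\gamma(H_0)=(k-1)/k\ge\gamma_0$. We shall define scores $H_1,\dots,H_{R+1}$ and a random round $\rho$. The score $H_{r+1}$ has the law of the output of $\mathcal A_r$, and $P(\rho=r)=\mu_r$ for $r\le R$. The collection of scores, $\rho$, and $(X,Y)$ are mutually independent. We claim that
$$P\bigl(\rho\ge1,\ \operatorname{argmax}\hat{\mathbf f}(X)\ne\operatorname{argmax}H_\rho(X)\bigr)\le\frac5n+\sum_{r=1}^RP\bigl(\gamma(H_r)<\gamma_0\bigr).\tag{A.1}$$
With $R=0$ and $\gamma_0=1/2$, (A.1) and (2) give Theorem 1.

*Step 1: Removing the margin.* Let $\theta^*$ minimize $\frac12\|\theta\|^2+\sum_iL(\Phi_0(x_i)\theta,y_i)$. Subgradients of $L$ have $\ell_1$ norm at most 2, so $\|\theta^*\|\le2nF$.

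Because $L$ is positively homogeneous, $2C\zeta\theta^*$ minimizes the objective obtained from (1) by omitting the positive parts. Its scores have sup norm at most $4C\zeta^2nF^2\le1/2$. At this point the modified objective equals (1), and elsewhere it is no larger than (1). Hence $\hat\theta=2C\zeta\theta^*$.

The SVM therefore predicts $\operatorname{argmax}F_z(x)$, where $z$ is the unique minimizer of
$$Q(z)=\tfrac12\sum_v\|z_v\|^2+\tfrac12\delta^{2T}\sum_tz_t^2+\sum_iL(F_z(x_i),y_i).$$

*Step 2: The selected examples.* By Assumption A, the training and test inputs have distinct strings except with probability $1/n$. Except with total probability $2/n$, we may thus replace their tags by independent tags that have the ideal law and are independent of the data. Let $\rho$ be the round of the ideal test tag. Except with probability $1/n$, no two of the $n+1$ points share a slot.

Call a training point *accepted* if it lies in a recording stage and $a=y$. Given any value of the observation, $a=y$ has probability $1/k$. The stages, buckets, and acceptance indicators are therefore independent of the observations.

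The number $\nu$ of accepted points in a group is binomial with mean $J$. It lies in $[J/2,2J]$ except with probability $2e^{-J/8}$. Given such a $\nu$, the expected number of buckets containing exactly one accepted point is $\nu(1-1/J)^{\nu-1}\ge J/32$. Moving one point changes this number by at most 2. By the bounded differences inequality, it is zero with probability at most $e^{-J/4096}$. There are at most $n$ groups, so for large $c_1$ every group has such a bucket, except with probability $1/n$.

Select the accepted point in the first such bucket of each group, using a fresh observation if there is none. The selected examples are independent draws from $P$. Let $H_{r+1}$ be the output of $\mathcal A_r$ on those of round $r$.

*Step 3: The slopes at a node.* Let $\mathbf h\in\mathbb Z^k$ and $\lambda>0$. On $|w|<\lambda$, the function $w\mapsto L(\lambda\mathbf h+w\mathbf e_a,y)$ equals a constant plus one of $-w$, $0$, $w$, or $w_+$. Which case occurs does not depend on $\lambda$. The last occurs exactly when $a\ne y$ and $h_a=\max_{j\notin\{a,y\}}h_j$.

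Consider a point $i$ at node $t$ in round $r$. Take $\mathbf h=H_r(x_i)$ and $w=\chi v$, and let $p_i$ and $p_i'$ be the slopes in $v$ for $v>0$ and $v<0$. Condition on the stages of all points and on $H_r$. The $N_t$ points at the node remain independent and identically distributed, and averaging over $\chi$ gives
$$Ep_i=\gamma/2,\qquad Ep_i'=-\gamma/2,\qquad\gamma=\gamma(H_r).$$

Let $S_l$ and $S_l'$ be the sums of $p_i$ and $p_i'$ over the points at the node whose tag has index $l$. We have $N_t\ge N/2$ except with probability $e^{-N/8}$. By Hoeffding's inequality,
$$|S_l-N_t\gamma/6|\le N_t\gamma/24,\qquad|S_l'+N_t\gamma/6|\le N_t\gamma/24,\qquad l=1,2,3,\tag{A.2}$$
except with conditional probability $12\exp(-N_t\gamma^2/1152)$.

There are at most $n$ nodes. Outside the event that some $\gamma(H_r)<\gamma_0$ with $1\le r\le R$, and a further event of probability $1/n$, all nodes therefore satisfy (A.2) and $N_t\gamma\ge24$. This accounts for the right side of (A.1). The remaining steps are deterministic.

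*Step 4: The solution runs the circuits.* We prove by induction over the stages that $U\in[1/2,2n]$ and that each node variable equals exactly $U$ times its truth value. Here the input bits from a bucket are the coordinatewise OR of the codes of its accepted points. Since the codes are distinct, a bucket is clean exactly when it has one accepted point. Thus, when round $r$ begins, the induction gives $G_r=UH_r$.

A variable of stage $t$ appears only in stages $t$ and later. The total loss from the later stages is Lipschitz in each scalar coordinate of that variable, with constant
$$\epsilon_t=2nM\delta^{t+1}.\tag{A.3}$$

Suppose that $t$ is a recording stage. Optimality in $z_v$ gives $z_v=-\alpha\beta+\mathbf r$ with $\|\mathbf r\|_\infty\le\epsilon_t$. Here $\beta$ is the code of the point in the slot, and $\alpha$ is a subgradient of its loss with respect to $\langle z_v,\beta\rangle$. For an empty slot $\alpha=0$, and for an accepted point $\alpha=-1$.

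For any other point, $\alpha\in[0,1]$. It can be positive only if coordinate $a$ attains the maximum in $L$. Since $k\ge3$, this requires
$$-4nM\delta^t\le\langle z_v,\beta\rangle\le q(-\alpha+\epsilon_t),$$
so $\alpha\le\epsilon_t+4nM\delta^t$.

Consequently each $z_v$ is within $8nM\delta$ in sup norm of the code of its accepted point, or of zero if it has none. There are at most $n^4$ slots. Hence $Z_{b,i}$ is within $1/(50n)$ of the number of accepted points in bucket $b$ whose $i$th code bit is 1. In round 0 it follows that $U$ is within $1/(25n)$ of the number of accepted points, so $U\in[1/2,2n]$.

It also follows that $8nZ_{b,i}-U$ is negative when the corresponding count is zero, and at least $U$ otherwise. The median of the three forms of an input node is therefore $U$ times its truth value. By induction, the same holds for AND and OR nodes.

Now suppose that $t$ is a node, and let $u$ be this median. Hold all other variables at their optimal values and consider $Q$ as a function of $z_t$ near $u$. We have $|u-u_{tl}|<20n^2\le\Lambda U$, so Step 3 applies with $\lambda=\Lambda U$. At least two of the three forms are at most $u$. By (A.2), the right derivative at $u$ of the loss from stage $t$ is at least
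$$\delta^tN_t\gamma\Bigl(\frac26-\frac16-\frac3{24}\Bigr)\ge\delta^t .$$
Likewise, its left derivative is at most $-\delta^t$. The later stages and the penalty contribute at most $\epsilon_t+2n\delta^{2T}<\delta^t$ in absolute value. By convexity, $u$ is the only minimizer in this coordinate. Hence $z_t=u$, which completes the induction.

*Step 5: Prediction.* Let the test point have stage $t$ and round $\rho\ge1$. The largest coordinate of $H_\rho(X)$ exceeds the others by at least 1.

- In the last stage, the score is a positive multiple of $H_\rho(X)$.
- At a node, the score is $\delta^t\Lambda UH_\rho(X)$ with one coordinate changed by less than $\delta^t\Lambda U$.
- In a recording stage, the slot contains no training point. The score is $\delta^tUH_\rho(X)$ with one coordinate changed by at most $q\epsilon_t<\delta^tU$.

In each case the prediction is $\operatorname{argmax}H_\rho(X)$. This proves (A.1). ∎

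### Proof of Theorem 2

Put $\epsilon'=\epsilon/10$. Use one round with $\gamma_0=1/2$, omit the centering and the rescaling (4), and make the following changes.

1. A new stage 0 has probability $\epsilon'$ and score $\chi z_0$. Its variable has penalty $z_0^2/2$, and we set $U=z_0$.
2. The recording stage has probability $mJ/n$. Each group has $J'=\lceil mJ^2/\epsilon'\rceil$ buckets of one slot each. The score is $\delta\langle z_v,\beta(x)\rangle$, where $\beta$ codes $[x]$ alone, and the penalty is $\delta\|z_v\|^2/2$.
3. Each coordinate of $z_v$ feeds two input nodes, with forms $(\pm3z_{v,i}-U,0,U)$. The circuit decodes the first occupied bucket of each group.
4. Node $t$ has score $\chi'z_0+\delta^t\chi(z_t-u_{tl})$, where $\chi'$ is a further uniform sign. The last stage has score $\delta^TG_1(x)$.

Rescaling the variables turns the total penalty into $\frac12\|\theta\|^2$, so this is a binary SVM with a scalar kernel.

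Pass to ideal tags as in Step 2. There are $O(sJ')$ nodes, so with probability $1-O(1/n)$ the number $N_*$ of points at nodes is $O(s^2\log^3n/\epsilon)$. Let $N_\pm$ count the points of stage 0 with $\chi y=\pm1$. These signs are independent and uniform. A sum of $\nu$ such signs takes any given value with probability $O(\nu^{-1/2})$, and here $\nu$ is concentrated around $\epsilon'n$. Therefore, for $n\ge(s/\epsilon)^c$, except with probability $\epsilon'$,
$$\min\{N_+,N_-,|N_+-N_-|\}>N_*+2.\tag{A.4}$$
The expected number of pairs sharing a bucket is at most $mJ^2/(2J')\le\epsilon'/2$. Some group is empty with probability at most $me^{-J}$. We exclude these events.

Let $\sigma$ be the sign of $N_+-N_-$, chosen at random in case of a tie. It is uniform and independent of the points outside stage 0. Negating all labels negates the solution, so we may replace $y$ by $\sigma y$ and assume that $N_+>N_-$.

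The loss from stage 0 is $N_+(1-z_0)_++N_-(1+z_0)_+$. Its one-sided derivatives at 1 are $N_--N_+$ and $N_-$. The other terms contribute at most $N_*+2$ in absolute value. By (A.4), $z_0=1$ exactly.

For an occupied slot, optimality gives $z_v=\alpha y\beta+\mathbf r$ with $\alpha\in[0,1]$ and $\|\mathbf r\|_\infty\le nM\delta$. The score of its point is thus less than 1 in absolute value, which forces $\alpha=1$. For an empty slot, $z_v=\mathbf r$. The medians at the two input nodes therefore indicate whether $y\beta_i=1$ and whether $y\beta_i=-1$. These bits determine the example.

At a node, put $v=z_t-u_{tl}$. Near the median, the loss of a point is $\delta^t(-y\chi v)_+$ if $y\chi'=1$, and $2-\delta^ty\chi v$ otherwise. The two slopes, divided by $\delta^t$, have means $\pm1/4$. Steps 3 and 4 apply with $\gamma=1/2$ and show that every node takes its truth value.

Finally, the test point lies in the last stage except with probability $2\epsilon'$. Restoring the labels gives the result, and the excluded probabilities total less than $\epsilon$. ∎

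### Proof of Theorem 3

Constants may depend on $k,d,h,\kappa$, and we may assume that $n$ is large. Take $B=\lceil\log_2(\kappa n^3)\rceil$, so that Assumption A holds. Let $\mathcal A_r$ be the procedure of Lemma 1 below with
$$m_r=2^r\lceil4kc_3\log n\rceil,$$
and put $\gamma_0=1/(3k)$.

With probability at least $1-n^{-2}$, we have $e(H_{r+1})\le c_3\log n/m_r\le1/(4k)$. The Bayes rule is correct with probability at least $1/k$. On this event, Lemma 1(b) therefore gives $P(H_{r+1}(X)=\mathbf e_Y)\ge1/(2k)$. If $H_{r+1}(X)=\mathbf e_Y$, then every $a\ne Y$ ties with another losing class. Hence
$$\gamma(H_{r+1})\ge\frac{k-1}{k}\cdot\frac1{2k}\ge\gamma_0 .$$

By (2), $\mu_r\le m_r(\log n)^{c_4}/n$ for some constant $c_4$. Choose $R$ as large as possible subject to these bounds summing to at most 1. Then $R\le\log_2n$ and $m_R\ge n/(4(\log n)^{c_4})$. By (A.1) and independence,
$$Ee(\hat{\mathbf f})\le\mu_0+\sum_{r=1}^R\mu_rEe(H_r)+Ee(H_{R+1})+\frac5n+\frac R{n^2}.$$
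Since $Ee(H_r)\le c_3\log n/m_{r-1}+n^{-2}$ and $m_r=2m_{r-1}$, each of these $O(\log n)$ terms is at most $(\log n)^{O(1)}/n$. ∎

### Proof of Theorem 4

Let $X$ be uniform. Use only labels 1 and 2, coded as $\xi=1$ and $\xi=-1$. Let $\Delta=c_*n^{-1/d}$, where $c_*\le1$ is a small constant chosen below. With $\pi$ the uniform law on $[1/2,1]$, put
$$D(t)=\tfrac14\int\cos(at/\Delta)\,\pi(da).$$
Then $|D|\le1/4$, and $D\ge1/8$ on $[-\Delta,\Delta]$. For $t(x)=\omega^Tx-\tau$, define $P_\pm$ by
$$E_\pm(\xi\mid x)=\tfrac12\operatorname{sign}(t(x))\,I(|t(x)|>\Delta)\pm D(t(x)).$$
These regression functions have absolute value in $[1/8,3/4]$, and both distributions satisfy Assumption B. In the slab $|t(x)|\le\Delta$, the Bayes class is 1 under $P_+$ and 2 under $P_-$.

Fix a test input $x$ and a number $\tau'$ with $|\tau'|\le\Delta$. Draw $\omega$ from the standard normal law and put $\tau=\omega^Tx-\tau'$. We first show that the probabilities of missing the Bayes class at $x$ under $P_+$ and $P_-$ sum to at least an absolute constant $p_0>0$.

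Put $u_i=x_i-x$ and
$$\Gamma_{ij}=\iint\exp\Bigl(-\frac{\|au_i-a'u_j\|^2}{2\Delta^2}\Bigr)\pi(da)\pi(da'),\qquad\lambda=\max_i\sum_j\Gamma_{ij}.$$
Integration over $a$ gives $\Gamma_{ij}\le g_i:=6\Delta/\|u_i\|$. Integration over $u_j$ gives $E(\Gamma_{ij}\mid u_i)\le(6\Delta)^d$ for $j\ne i$.

Fix $\lambda_0>0$ and require $n(6\Delta)^d\le\lambda_0/8$. Exponential Markov inequality, with parameter $1/g_i$, yields
$$P\Bigl(\sum_{j\ne i}\Gamma_{ij}>\lambda_0/2\Bigm|u_i\Bigr)\le e^{-\lambda_0/(4g_i)}.$$
The conditional probability that row $i$ sums to more than $\lambda_0$ is at most twice this bound. Indeed, either $\Gamma_{ii}\le g_i\le\lambda_0/2$, or twice the bound exceeds 1. Therefore, for small $c_*$,
$$P(\lambda>\lambda_0)\le2n\int_{\mathbb R^d}e^{-\lambda_0\|u\|/(24\Delta)}\,du\le\tfrac12 .$$

Condition on training inputs with $\lambda\le\lambda_0$ and on the randomization of the rule. Write $\hat f_1(x)-\hat f_2(x)=w_0+\sum_iw_i\xi_i$, and put $w=(w_1,\dots,w_n)$. These coefficients do not depend on $\omega$.

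Let $D_i=D(\omega^Tu_i+\tau')$. Couple the labels under $P_\pm$, independently over $i$, so that they differ with probability $|D_i|$. Call the resulting score differences $V_\pm$. The normal characteristic function gives
$$E_\omega\Bigl(\sum_iw_iD_i\Bigr)^2\le\frac1{16}\sum_{i,j}|w_i||w_j|\Gamma_{ij}\le\frac{\lambda_0}{16}\|w\|^2,\qquad E_\omega|D_i|\le\frac{\sqrt{\lambda_0}}4 .$$
Hence
$$E(V_+-V_-)^2\le4E_\omega\Bigl(\sum_iw_iD_i\Bigr)^2+4\sum_iw_i^2E_\omega|D_i|\le\Bigl(\frac{\lambda_0}4+\sqrt{\lambda_0}\Bigr)\|w\|^2 .$$

Both predictions can be correct only if $V_+\ge0>V_-$. This is impossible when $w=0$, and otherwise it implies $|V_+|\le|V_+-V_-|$. Given $\omega$, the labels are independent and bounded, with variances at least $7/16$. Thus $EV_+^2\ge7\|w\|^2/16$, and $EV_+^4$ is at most an absolute multiple of $(EV_+^2)^2$. By the Paley–Zygmund inequality, $P(|V_+|\ge\|w\|/2)\ge p_1$ for an absolute $p_1>0$.

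By Markov's inequality, at least one prediction is therefore wrong with conditional probability at least $p_1-\lambda_0-4\sqrt{\lambda_0}$. Choose $\lambda_0$ to make this at least $p_1/2$. The claim follows with $p_0=p_1/4$.

Finally, draw $\tau$ uniformly from $[-K,K]$, independently of $\omega$. Choose $K=K(d)$ so that $P(|\omega^Tx|>K-1)\le p_0/4$ for all $x$. Changing variables from $\tau$ to $\tau'$ and integrating over $x$ shows that the average sum of the two regrets is at least $\frac18\cdot\frac\Delta K\cdot\frac{p_0}2$. Some distribution in the family has at least half of this regret. ∎

### Lemma 1 (A procedure of nearly linear size)

*Fix $k,d,h,\kappa$ and let $B=\lceil\log_2(\kappa n^3)\rceil$. There is a constant $c_3$ such that, for large $n$ and $1\le m\le n$, some procedure on $m$ examples has size at most $m(\log n)^{c_3}$ and has the following properties under Assumption B.*

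*(a) With probability at least $1-n^{-2}$, $e(H)\le c_3\log n/m$.*

*(b) For every sample, $P(H(X)\in\{\mathbf e_1,\dots,\mathbf e_k\})\ge1-1/(4k)$.*

*Proof.* Constants may depend on $k,d,h,\kappa$. Let $c_W$ be the linear rule with coefficient array $W$, let $\bar W$ give the Bayes rule, and put
$$\operatorname{dist}(W,W')=\operatorname{vol}\{c_W\ne c_{W'}\}.$$
The graphs of these rules form a VC class. Under any probability measure, a family of them with pairwise disagreement at least $u$ therefore has at most $(2/u)^{O(1)}$ members (Dudley 1978).

*Local packings are small.* Fix a constant $K$ and let $\epsilon\in[2/n,1]$. Suppose that $\operatorname{dist}(W,W')\le K\epsilon$ and $c_W(x)=j\ne c_{W'}(x)$. By convexity, some closed halfspace containing $x$ meets the region $\{c_{W'}=j\}$ in a null set. It thus cuts off volume at most $K\epsilon$ from $\{c_W=j\}$.

Triangulate the regions of $W$ into $O(1)$ simplices. In a simplex of volume at most 1, the union of all caps of volume at most $u$ has volume $O(u\log^{d-1}(2+1/u))$. This follows from the estimate for polytopes of Bárány and Larman (1988) and affine invariance. Hence all such $W'$ agree with $W$ outside one set of volume $O(\epsilon\log^{d-1}n)$.

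Apply Dudley's bound to the uniform law on this set. Any $\epsilon/2$-separated family within distance $K\epsilon$ of $W$ then has $(\log n)^{O(1)}$ members.

*Local nets can be computed.* The function $\operatorname{dist}$ is semialgebraic. It is a sum of volumes of polytopes with boundedly many facets, and each volume is a rational function of the coefficients on each of finitely many semialgebraic pieces.

Let $\mathcal W_\tau$ contain the arrays with entries in $[-1,1]$ whose slope vectors are pairwise at least $\tau$ apart. The union of these sets is dense for $\operatorname{dist}$, and the whole family is totally bounded. Thus the supremum of the $\tau\le1$ for which $\mathcal W_\tau$ is $u$-dense is a positive semialgebraic function of $u$. Such a function is at least $u^{O(1)}$ for small $u$.

Consequently some $\mathcal W=\mathcal W_\tau$ with $\tau=n^{-O(1)}$ is $1/n$-dense. Rounding a member of $\mathcal W$ to $O(\log n)$ bits moves it by at most $1/n$, because disagreement is confined to $O(1)$ thin slabs.

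Given a rounded array $W$, build a list as follows. While some $W'\in\mathcal W$ is within $K\epsilon$ of $W$ and at least $\epsilon$ from every listed array, round it and add it to the list. The list is $\epsilon/2$-separated and lies within $(K+1)\epsilon$ of $W$, so it has $(\log n)^{O(1)}$ members. At the end, every rule within $(K-1)\epsilon$ of $W$ is within $2\epsilon$ of a listed rule.

Each addition requires deciding whether a bounded semialgebraic set in fixed dimension is empty, and approximating one of its points if it is not. This takes time polynomial in the number of defining polynomials, their degrees and bit lengths, and the number of digits required (Basu, Pollack, and Roy 2006, chap. 13). The list is therefore computed in time $(\log n)^{O(1)}$.

*The estimator.* Put $r=\log n/m$ and $g_W(x)=c_W([x])$. Truncating the input changes a linear rule on a set of volume $O(2^{-B})$. By Assumption B, $e(g_W)$ and $\operatorname{dist}(W,\bar W)$ are thus within constant factors of each other, up to an additive $O(2^{-B})$.

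For a VC class of sets $A$, the relative deviation inequalities give $|P_mA-PA|=O(\sqrt{rPA}+r)$ uniformly, with probability at least $1-n^{-2}/2$ (Boucheron, Bousquet, and Lugosi 2005, thm. 5.1). Here $P_m$ is the empirical measure. Apply this to the sets $\{g_W(x)\ne y=\bar c(x)\}$ and $\{g_W(x)=y\ne\bar c(x)\}$, each of probability at most $e(g_W)/h$. With probability at least $1-n^{-2}$, the empirical excess error $e_m$ over $\bar c$ satisfies
$$|e_m(g_W)-e(g_W)|\le\tfrac12e(g_W)+O(r)\quad\text{for all }W.$$
On this event, suppose that $\epsilon\ge r$ and that a list contains a rule within $2\epsilon$ of $\bar W$. Its member with the fewest training errors is then within $K_0\epsilon$ of $\bar W$, for a constant $K_0\ge1$ that does not depend on $K$.

Take $K=2K_0+1$ and start from any fixed $W$. For $\epsilon=1,1/2,1/4,\dots$, as long as $\epsilon\ge r$, build the list around $W$ and replace $W$ by its member with the fewest training errors. By induction, $\operatorname{dist}(W,\bar W)\le K_0\epsilon$ after each step. The final rule has regret $O(r)$, which is also trivially true if $r>1$. There are $O(\log n)$ steps, and each evaluates $(\log n)^{O(1)}$ rules on $m$ examples. A circuit of size $m(\log n)^{O(1)}$ therefore suffices.

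*The output.* Divide the cube into a fixed number of equal dyadic subcubes. Take them small enough that, for any $k^2$ hyperplanes, the subcubes meeting at least one hyperplane have total probability at most $1/(4k)$.

If $c_W$ assigns the same label $j$ to all vertices of a subcube, then by convexity it assigns $j$ throughout. There we output $H=\mathbf e_j$. On every other subcube we output the integer score of $g_W$, with ties broken as in Section 2. Products of subcube indicators with linear functions of $[x]$ supply the required fixed features. The prediction is still $g_W$, so (a) holds, and (b) follows from the choice of subcubes. ∎

## REFERENCES

Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. (2021), "On the Power of Differentiable Learning Versus PAC and SQ Learning," *Advances in Neural Information Processing Systems*, 34.

Abbe, E., and Sandon, C. (2020), "On the Universality of Deep Learning," *Advances in Neural Information Processing Systems*, 33.

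Awasthi, P., Balcan, M.-F., Haghtalab, N., and Urner, R. (2015), "Efficient Learning of Linear Separators Under Bounded Noise," in *Conference on Learning Theory*.

Bárány, I., and Larman, D. G. (1988), "Convex Bodies, Economic Cap Coverings, Random Polytopes," *Mathematika*, 35, 274–291.

Basu, S., Pollack, R., and Roy, M.-F. (2006), *Algorithms in Real Algebraic Geometry* (2nd ed.), Berlin: Springer.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005), "Theory of Classification: A Survey of Some Recent Advances," *ESAIM: Probability and Statistics*, 9, 323–375.

Chen, S., Koehler, F., Moitra, A., and Yau, M. (2020), "Classification Under Misspecification: Halfspaces, Generalized Linear Models, and Evolvability," *Advances in Neural Information Processing Systems*, 33.

Crammer, K., and Singer, Y. (2001), "On the Algorithmic Implementation of Multiclass Kernel-Based Vector Machines," *Journal of Machine Learning Research*, 2, 265–292.

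Daniely, A., Linial, N., and Shalev-Shwartz, S. (2014), "The Complexity of Learning Halfspaces Using Generalized Linear Methods," in *Conference on Learning Theory*; arXiv:1211.0616.

Diakonikolas, I., Gouleakis, T., and Tzamos, C. (2019), "Distribution-Independent PAC Learning of Halfspaces With Massart Noise," *Advances in Neural Information Processing Systems*, 32.

Dobkin, D., Lipton, R. J., and Reiss, S. (1979), "Linear Programming Is Log-Space Hard for P," *Information Processing Letters*, 8, 96–97.

Dudley, R. M. (1978), "Central Limit Theorems for Empirical Measures," *The Annals of Probability*, 6, 899–929.

Hayakawa, S., and Suzuki, T. (2020), "On the Minimax Optimality and Superiority of Deep Neural Network Learning Over Sparse Parameter Spaces," *Neural Networks*, 123, 343–361.

Korostelev, A. P., and Tsybakov, A. B. (1993), *Minimax Theory of Image Reconstruction*, New York: Springer.

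Kozlov, M. K., Tarasov, S. P., and Khachiyan, L. G. (1980), "The Polynomial Solvability of Convex Quadratic Programming," *USSR Computational Mathematics and Mathematical Physics*, 20, 223–228.

Lapin, M., Hein, M., and Schiele, B. (2016), "Loss Functions for Top-k Error: Analysis and Insights," in *IEEE Conference on Computer Vision and Pattern Recognition*.

Liu, Y., and Shen, X. (2006), "Multicategory ψ-Learning," *Journal of the American Statistical Association*, 101, 500–509.

Long, P. M., and Servedio, R. A. (2010), "Random Classification Noise Defeats All Convex Potential Boosters," *Machine Learning*, 78, 287–304.

Mansour, Y., Nock, R., and Williamson, R. C. (2023), "Random Classification Noise Does Not Defeat All Convex Potential Boosters Irrespective of Model Choice," in *International Conference on Machine Learning*.

Parberry, I. (1994), *Circuit Complexity and Neural Networks*, Cambridge, MA: MIT Press.

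Shen, X., Tseng, G. C., Zhang, X., and Wong, W. H. (2003), "On ψ-Learning," *Journal of the American Statistical Association*, 98, 724–734.

Tsochantaridis, I., Joachims, T., Hofmann, T., and Altun, Y. (2005), "Large Margin Methods for Structured and Interdependent Output Variables," *Journal of Machine Learning Research*, 6, 1453–1484.

Zhang, T. (2004), "Statistical Analysis of Some Multi-Category Large Margin Classification Methods," *Journal of Machine Learning Research*, 5, 1225–1251.
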